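# NEARLY QUADRATIC COMPLEXITY OF VARIATIONAL-LIKE INEQUALITIES AND CONTRACTION FIXED POINTS IN FINITE-DIMENSIONAL BANACH SPACES

Claude

*Autonomous unpublished manuscript*

For every large $d$ we construct a norm on $\mathbb R^d$ in which every method, even a randomized one, needs at least $c\,d^2\log(1/\varepsilon)/\log^2 d$ evaluations to find an $\varepsilon$-fixed point of a contraction of the unit ball, for $\varepsilon\le d^{-35}$. For $\varepsilon\le d^{-76}$, the same bound follows for $\eta$-cocoercive mixed quasi-variational-like inequalities with constants polynomial in $d$. We also give an algorithm for such inequalities on compact convex sets, with a skew-symmetric term and a Lipschitz antisymmetric kernel $\eta$ that need not be affine or additive. Under a solvability assumption, it matches the lower bound up to a factor $O(\log^2 d)$. Only evaluations of the mapping are counted.

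## 1. Introduction

Variational-like inequalities arise from variational inequalities when the difference $v-u$ is replaced by a kernel $\eta(v,u)$. A central task of their theory is to carry the algorithms of the classical case over to this setting. The usual tool is the auxiliary principle of Glowinski et al. [9], often combined with cocoercivity as in Zhu and Marcotte [16].

Let $D$ be a convex subset of a real Banach space $B$. Let $T,A:D\to B^*$, $N:B^*\times B^*\to B^*$ and $\eta:D\times D\to B$ be mappings, let $w^*\in B^*$, and let $\varphi$ be a bifunction. Put $Gu=N(Tu,Au)-w^*$. The *mixed quasi-variational-like inequality problem* (MQVLIP) of Ding and Yao [7] asks for $u\in D$ such that

$$\langle Gu,\eta(v,u)\rangle+\varphi(v,u)-\varphi(u,u)\ge0,\quad\forall v\in D.\tag{1.1}$$

Extending Ansari and Yao [3], Ceng et al. [4] studied an auxiliary principle algorithm for (1.1) with $G$ $\eta$-cocoercive and $\varphi$ skew-symmetric. Their kernel is additive and affine in its first variable, so it is a linear function of $u-v$. This leaves open whether a nonlinear kernel makes the problem harder than the classical one.

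A basic nonlinear kernel is the duality mapping of a norm, applied to $u-v$. With a smoothed version of this kernel, (1.1) contains the fixed point problem for contractions in that norm. In dimension $d$, an $\varepsilon$-fixed point can be found with $O(d\log(1/\varepsilon))$ evaluations in the Euclidean norm (Huang et al. [12]) and in the maximum norm (Chen et al. [5], in the improved form reported in [11]). For $\lambda$-contractions of the cube in any $\ell_p$ norm, Haslebacher et al. [11] obtained $O(d^2\log(1/(\varepsilon(1-\lambda))))$. They asked whether the factor $d^2$ can be made nearly linear for $\ell_p$, and whether their result extends to all norms. Further upper and lower bounds for $\ell_p$ norms appear in [1, 2]. We know of no earlier lower bound of order $d^{1+c}$, $c>0$, at accuracy polynomial in $1/d$, for any norm.

In this paper we show that for general norms and kernels the exponent of $d$ is $2$. The results are as follows.

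(i) For large $d$ there is a $d$-dimensional normed space in which finding an $\varepsilon$-fixed point, $\varepsilon\le d^{-35}$, requires $c\,d^2\log(1/\varepsilon)/\log^2d$ evaluations, even for randomized methods (Theorem 4.1). This is the main result.

(ii) Under assumptions (A1)–(A4) below, which require neither additivity nor affinity of $\eta$, MQVLIP (1.1) can be solved with a number of evaluations quadratic in $d$ and logarithmic in $1/\varepsilon$, with a posteriori error estimates (Theorem 3.2). In particular, $O(d^2\log(d/\varepsilon))$ evaluations suffice for nonexpansive self-mappings of closed convex subsets of the unit ball of any norm (Corollary 3.3).

(iii) For $\varepsilon\le d^{-76}$ and constants polynomial in $d$, the bound for (1.1) is optimal up to a factor $O(\log^2d)$ (Corollary 4.5).

The norm in (i) is constructed for the purpose, so the question for $\ell_p$ is not settled here. Unlike [4], we work in finite dimensions. We make no claim about the cost of the auxiliary problems.

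The algorithm adapts the elimination of candidates by centerpoints from [5, 11]. The lower bound uses two devices of Nemirovsky and Yudin [14], namely maxima of shifted coordinates and nested rescaling, with smoothing in the spirit of [10]. Its new ingredient is a norm that allows one block of about $d$ coordinates to be reused for about $d/\log d$ consecutive search problems at the same scale.

## 2. Preliminaries

From now on $B=B^*=\mathbb R^d$, the Euclidean norm is $|\cdot|$, and $P_C$ is the Euclidean projection onto a closed convex set $C$. The set $D$ is nonempty, compact and convex, with Euclidean diameter $\Delta$. Logarithms are natural.

*Definition 2.1.* The mapping $G$ is *$\eta$-cocoercive* with constant $\nu>0$, respectively *$\eta$-strongly monotone* with constant $\beta>0$, if for all $u,v\in D$
$$\langle Gu-Gv,\eta(u,v)\rangle\ge\nu|Gu-Gv|^2,\quad\text{respectively}\quad\langle Gu-Gv,\eta(u,v)\rangle\ge\beta|u-v|^2.$$
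A bifunction $\varphi:D\times D\to\mathbb R$ is *skew-symmetric* if $\varphi(u,u)-\varphi(u,v)-\varphi(v,u)+\varphi(v,v)\ge0$ for all $u,v\in D$.

*Definition 2.2.* A point $u\in D$ is an *$\varepsilon$-solution* of (1.1) if there is $r$ with $|Gu-r|\le\varepsilon$ and
$$\langle r,\eta(v,u)\rangle+\varphi(v,u)-\varphi(u,u)\ge0,\quad\forall v\in D.\tag{2.1}$$
Thus $u$ is an exact solution after $w^*$ is changed by at most $\varepsilon$. An *$\varepsilon$-fixed point* of a mapping $S$ in a normed space is a point with $\|u-Su\|\le\varepsilon$.

*Definition 2.3.* A *method with $Q$ evaluations* knows all data except the mapping ($G$ or $S$). It evaluates the mapping at no more than $Q$ adaptively chosen points and then returns a point. Its rules are arbitrary measurable functions of earlier answers and of random bits. It *succeeds* on a class of mappings if, for each member, its output is correct with probability at least $2/3$.

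We use the following assumptions.

* **(A1)** $\eta(u,v)=-\eta(v,u)$ and $|\eta(u,v)-\eta(u,v')|\le\delta|v-v'|$ on $D$.
* **(A2)** $\varphi$ is skew-symmetric.
* **(A3)** $G$ is $\eta$-cocoercive with constant $\nu$.
* **(A4)** Closed convex sets $C(u)\ni Gu$ are known, $(u,z)\mapsto P_{C(u)}z$ is continuous, and (1.1) is solvable whenever $G$ is replaced by a continuous $\Phi$ with $\Phi u\in C(u)$ for all $u$.

By (A1), $|\eta(u,v)|\le\delta|u-v|$. Hence $G$ is $(\delta/\nu)$-Lipschitz by (A3), and (1.1) has a solution by (A4).

Given (A1), assumption (A4) holds in each of the following cases.

(a) The kernel is affine in its first variable, and $\varphi$ is continuous, and convex in its first variable. Take $C(u)=\mathbb R^d$ and apply Fan's lemma [8] as in [4].

(b) $\varphi=0$ and $u+\eta(v,u)\in D$ for all $u,v$. Take $C(u)=\mathbb R^d$. Every solution of the classical variational inequality for $\Phi$ then solves (1.1) for $\Phi$.

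(c) $\varphi=0$ and $G=I-S$ with $S(D)\subset D$. Take $C(u)=u-D$. By Brouwer's theorem, every admissible $\Phi$ has a zero.

**LEMMA 2.4.** *Assume (A1)–(A3). Let $u^*$ solve (1.1), let $(u,r)$ satisfy (2.1), and put $p=Gu$, $q^*=Gu^*$. Then*
$$\langle p-r,\eta(u,u^*)\rangle\ge\langle p-q^*,\eta(u,u^*)\rangle\ge\nu|p-q^*|^2.\tag{2.2}$$
*Moreover, $g^*(u)=q^*+\eta(u,u^*)/(2\nu)$ satisfies*
$$\langle p-r,g^*(u)-r\rangle\ge\tfrac12|p-r|^2.\tag{2.3}$$

*Proof.* Add (2.1) with $v=u^*$ to the inequality (1.1) for $u^*$ with $v=u$. By (A1) and (A2), $\langle q^*-r,\eta(u,u^*)\rangle\ge0$. With (A3), this gives (2.2). Therefore the left side of (2.3) is at least
$$\langle p-r,q^*-r\rangle+\tfrac12|p-q^*|^2=\tfrac12|p-r|^2+\tfrac12|q^*-r|^2.\qquad\square$$

**LEMMA 2.5.** *Let $\mathcal H$ be a nonempty finite set of continuous mappings $D\to\mathbb R^d$, and let $\epsilon>0$. There is a continuous $z:D\to\mathbb R^d$ such that $z(u)$ lies within $\epsilon$ of $\operatorname{co}\{g(u):g\in\mathcal A\}$ for all $u\in D$ and all $\mathcal A\subset\mathcal H$ with $\#\mathcal A>\frac d{d+1}\#\mathcal H$.*

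*Proof.* Any $d+1$ such sets $\mathcal A$ have a common element. By Helly's theorem, for each $u$ the convex hulls have a common point $z_u$. Cover $D$ by finitely many relatively open sets $O_i\ni u_i$ on which $|g(u)-g(u_i)|<\epsilon$ for all $g\in\mathcal H$. Let $\{\psi_i\}$ be a subordinate partition of unity, and put $z(u)=\sum_i\psi_i(u)z_{u_i}$. Each $z_{u_i}$ with $\psi_i(u)>0$ lies within $\epsilon$ of each of the hulls at $u$. Hence so does $z(u)$. $\square$

By John's theorem [13], any $d$-dimensional normed space has coordinates in which
$$d^{-1/2}|x|\le\|x\|\le|x|.\tag{2.4}$$
The next lemma uses the smoothing of a norm that is applied to contractions in [6].

**LEMMA 2.6.** *Assume (2.4) and $0<\theta\le1/2$. Put*
$$f(x)=\min_w\Big\{\tfrac12\|w\|^2+\tfrac1{2\theta}|x-w|^2\Big\},\qquad\eta(u,v)=\nabla f(u-v).$$
*Then (A1) holds with $\delta=1/\theta$. If $S:D\to D$ is $(1-\theta)$-Lipschitz for $\|\cdot\|$, then $G=I-S$ is $\eta$-strongly monotone with $\beta=\theta/(4d)$ and $\eta$-cocoercive with $\nu=\theta/(16d)$.*

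*Proof.* The Moreau envelope $f$ is convex and even, and its gradient is $(1/\theta)$-Lipschitz. This gives (A1). Since $|x-w|\ge\|x-w\|$, we have $\|x\|^2/(2+2\theta)\le f(x)\le\|x\|^2/2$. With $x=u-v$ and $x'=Su-Sv$, convexity gives
$$\langle x-x',\nabla f(x)\rangle\ge f(x)-f(x')\ge\tfrac12\big[(1-\theta)-(1-\theta)^2\big]\|x\|^2\ge\tfrac\theta4\|x\|^2.$$
Finally, $|x|^2\le d\|x\|^2$ and $|x-x'|^2\le4d\|x\|^2$. $\square$

## 3. Iterative algorithm and its convergence

The algorithm keeps a finite list of approximations to the unknown mapping $g^*$ of Lemma 2.4 and shortens the list at every step.

*Algorithm 3.1.* Given $\varepsilon>0$, evaluate $G$ at some $u_0\in D$ and put $\Lambda=\delta\Delta/\nu$. Let $v$ range over a maximal $\nu\varepsilon/(4\delta)$-separated subset of $D$. Let $q$ range over a maximal $\varepsilon/8$-separated subset of the ball with center $Gu_0$ and radius $\Lambda$. Let $\mathcal H_1$ consist of the mappings $u\mapsto q+\eta(u,v)/(2\nu)$. For $n=1,2,\dots$, proceed as follows.

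1. Take $z_n$ from Lemma 2.5 for $\mathcal H_n$ and $\epsilon=\varepsilon/4$, and put $\Phi_nu=P_{C(u)}z_n(u)$.
2. Find $u_n\in D$ solving the auxiliary problem
$$\langle\Phi_nu_n,\eta(v,u_n)\rangle+\varphi(v,u_n)-\varphi(u_n,u_n)\ge0,\quad\forall v\in D.$$
3. Put $r_n=\Phi_nu_n$ and evaluate $p_n=Gu_n$. Stop if $|p_n-r_n|\le\varepsilon$. Otherwise set
$$\mathcal H_{n+1}=\big\{g\in\mathcal H_n:\langle p_n-r_n,g(u_n)-r_n\rangle>\tfrac\varepsilon4|p_n-r_n|\big\}.$$

**THEOREM 3.2.** *Under (A1)–(A4), Algorithm 3.1 is well defined and stops at an $\varepsilon$-solution of MQVLIP (1.1) after at most*
$$2+2d(d+1)\log(1+16\Lambda/\varepsilon)$$
*evaluations of $G$. Any $\varepsilon$-solution $u$ and any solution $u^*$ satisfy $|Gu-Gu^*|^2\le\Lambda\varepsilon$. If $G$ is also $\eta$-strongly monotone with constant $\beta$, then*
$$|u-u^*|\le\delta\varepsilon/\beta.\tag{3.1}$$

*Proof. The list is never empty.* Fix a solution $u^*$. Since $|Gu^*-Gu_0|\le\Lambda$, some $\bar g\in\mathcal H_1$ is uniformly within $\varepsilon/4$ of $g^*$. If the algorithm does not stop at step $n$, then (2.3) gives
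$$\langle p_n-r_n,\bar g(u_n)-r_n\rangle\ge|p_n-r_n|\big(\tfrac12|p_n-r_n|-\tfrac\varepsilon4\big)>\tfrac\varepsilon4|p_n-r_n|.$$
So $\bar g$ is never removed. Step 2 is solvable by (A4).

*The list shrinks geometrically.* Suppose that $\#\mathcal H_{n+1}>\frac d{d+1}\#\mathcal H_n$. Then $z_n(u_n)$ is within $\varepsilon/4$ of a convex combination of the points $g(u_n)$, $g\in\mathcal H_{n+1}$. It follows that $\langle p_n-r_n,z_n(u_n)-r_n\rangle>0$. This is impossible, because $r_n$ is the projection of $z_n(u_n)$ onto $C(u_n)$, which contains $p_n$.

By comparison of volumes, $\#\mathcal H_1\le(1+16\Lambda/\varepsilon)^{2d}$. If $n$ steps pass without stopping, then $1\le e^{-n/(d+1)}\#\mathcal H_1$. This gives the count.

*Error estimates.* By (2.2), $\langle Gu-Gu^*,\eta(u,u^*)\rangle\le\varepsilon\delta|u-u^*|$. Both estimates follow. $\square$

**COROLLARY 3.3.** *Let $D$ be a nonempty closed convex subset of the unit ball of a $d$-dimensional normed space, and let $0<\varepsilon\le1/2$. An $\varepsilon$-fixed point of a nonexpansive $S:D\to D$ can be found deterministically with $O(d^2\log(d/\varepsilon))$ evaluations.*

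*Proof.* Assume (2.4). Put $\theta=\varepsilon/4$ and $S'=(1-\theta)S+\theta u_0$, so that $\|Su-S'u\|\le\varepsilon/2$. Apply Algorithm 3.1 with accuracy $\varepsilon/2$ to $G=I-S'$, using Lemma 2.6 and case (c) of (A4). In step 2 choose a zero of $\Phi_n$. At termination $\|u_n-S'u_n\|\le\varepsilon/2$. The count follows from $\Lambda=O(d^{3/2}\varepsilon^{-2})$. $\square$

## 4. The lower bound

**THEOREM 4.1.** *There are absolute constants $c>0$ and $d_0$ with the following property. For each $d\ge d_0$ there is a $d$-dimensional normed space $X$ such that, for every $0<\varepsilon\le d^{-35}$, any method that succeeds in finding $\varepsilon$-fixed points of the $(1-d^{-18})$-Lipschitz mappings from $X$ into its unit ball needs at least*
$$c\,\frac{d^2\log(1/\varepsilon)}{\log^2d}$$
*evaluations. The method may evaluate the mapping anywhere in $X$.*

The hard mapping hides a word $a_1,\dots,a_M$, with $M$ of order $d/\log d$. Each letter takes about $d$ evaluations to find, by a search in a common block $y$. It is then stored in a block $z_k$ of $O(\log d)$ coordinates, and storing it starts the search for the next letter. The construction is repeated at smaller and smaller scales.

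Throughout this section $d$ is sufficiently large. Put
$$s=\lceil500\log d\rceil,\qquad M=\lfloor d/(2s)\rfloor,\qquad b=d+1-Ms,$$
$$h=d^{-3},\qquad\kappa=\tfrac12d^{-4},\qquad\ell=d^{11},\qquad\gamma=\kappa/\ell,\qquad R=d^{12}.$$
Then $d/2\le b\le d$, $M\ge1$, $2M+2\le d/8$ and $h/b\ge2\kappa$. Write $x_+=\max\{x,0\}$ and $\psi(x)=\min\{1,x_+\}$.

**The space.** Choose unit vectors $\xi_1,\dots,\xi_b\in\mathbb R^s$ with $|\langle\xi_i,\xi_j\rangle|\le1/10$ for $i\ne j$. Normalized random sign vectors have this property with positive probability, since by Hoeffding's inequality each pair fails with probability at most $2e^{-s/200}$.

Let $Y=\{y\in\mathbb R^b:\sum_iy_i=0\}$ and $X=Y\times(\mathbb R^s)^M$, so that $\dim X=d$. For $u=(y,z_1,\dots,z_M)$ define the norm
$$\|u\|=\max\Big\{d\,|y|,\ \max_{k\le M,\,j\le b}\Big(\big|\langle\xi_j,z_k\rangle+y_j\big|+\tfrac12\big|z_k-\langle\xi_j,z_k\rangle\xi_j\big|\Big)\Big\}.\tag{4.1}$$
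For $z\in\mathbb R^s$, put
$$\rho_j(z)=\langle\xi_j,z\rangle-\tfrac12|z-\langle\xi_j,z\rangle\xi_j|.$$
Then
$$\#\{j:\rho_j(z)>0\}\le8.\tag{4.2}$$
Indeed, each such $j$ has $\langle\xi_j,z\rangle>|z|/\sqrt5$. If there are $p\ge1$ of them, then $p^2/5<|\sum\xi_j|^2\le p+p(p-1)/10$, so $p<9$.

**The search step.** Let $P$ be the projection of $\mathbb R^b$ onto the simplex $\{x\ge0:\sum_ix_i=h\}$. Thus $(Px)_i=(x_i-\mu)_+$, where $\mu$ is determined by $\sum_i(x_i-\mu)_+=h$. In particular, $\mu\ge\max_ix_i-h$. Call $i$ *active at $x$* if $(Px)_i>0$. For $o\in\mathbb R^b$ and $\mathbf 1=(1,\dots,1)$, define $F_o:Y\to Y$ by
$$F_o(y)=y-P(y+o)+(h/b)\mathbf 1.$$
Clearly $|F_o(y)-y|\le h$. We also have
$$|F_o(y)-F_{\tilde o}(\tilde y)|^2\le|y-\tilde y|^2+|o-\tilde o|^2.\tag{4.3}$$
To see this, let $\pi=P(y+o)-P(\tilde y+\tilde o)$. Firm nonexpansiveness of $P$ gives $\langle y-\tilde y+o-\tilde o,\pi\rangle\ge|\pi|^2$. Hence
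$$|y-\tilde y-\pi|^2\le|y-\tilde y|^2+2\langle o-\tilde o,\pi\rangle-|\pi|^2,$$
which implies (4.3).

**The mapping at one scale.** The *data of level $k$*, for $1\le k\le M$, are a letter $a_k\in\{1,\dots,b\}$ and a vector $o^k\in[0,1]^b$. Put $o^0=0$. Join these vectors by a path that changes one coordinate at a time:
$$o_i(\tau)=o_i^{k-1}+\psi\big(b(\tau-k+1)-i+1\big)(o_i^k-o_i^{k-1}),\qquad k-1\le\tau\le k.$$
This path is $b$-Lipschitz on $[0,M]$, and $o(k)=o^k$.

For $u=(y,z_1,\dots,z_M)$ define
$$r_k=\rho_{a_k}(z_k),\qquad w_k=r_k+y_{a_k},\qquad\chi_k=\psi\Big(\frac2\ell\min_{l\le k}r_l\Big),\qquad\tau=1+\sum_{k<M}\chi_k.$$
Let $y'$ be the projection of $(1-\gamma)F_{o(\tau)}(y)$ onto the Euclidean ball of radius $\ell$ about $0$ in $Y$. Put
$$g_k=\min\Big\{w_k+\kappa,\ \ 2(M+1-k)\ell-d\,(|y|-d)_+,\ \ \min_{l<k}w_l-\ell\Big\},\tag{4.4}$$
where the last entry is omitted for $k=1$. Finally, put
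$$\alpha_k=(g_k-y'_{a_k})_+,\qquad Su=(y',\alpha_1\xi_{a_1},\dots,\alpha_M\xi_{a_M}).$$

We say that $u$ *exposes level $k$* if $r_k>0$, or if $\tau=k$ and $a_k$ is active at $y+o^k$. When $r_k\le0$, we have $\chi_l=0$ for $l\ge k$, and so
$$\tau=1+\sum_{l<k}\chi_l\le k.\tag{4.5}$$
Consequently, whether $u$ exposes level $k$ depends only on $u$ and the data of levels $1,\dots,k$.

**LEMMA 4.2.** *For every choice of the data, the following hold.*

(I) *$S$ is nonexpansive on $X$, and $\|Su\|\le R$ for all $u$.*

(II) *There is $u^*\in X$ such that $\|u-u^*\|\le\kappa$ implies $Su=u^*$ and $r_k(u)>0$ for all $k$.*

(III) *If $u$ does not expose level $k$, then $\alpha_l=0$ for all $l\ge k$. Hence $Su$ is determined by $u$, the data of the levels below $k$, and $P(y+o(\tau))$, with $\tau$ given by (4.5).*

*Proof of* (I). Take two points at distance $t$, and denote the difference of any quantity at these points by $[\,\cdot\,]$. By (4.1), $|[y]|\le t/d$ and $|[w_k]|\le t$. Hence $|[g_k]|\le t$ and $|[r_k]|\le2t$. It follows that $|[\tau]|\le4Mt/\ell$ and
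$$|[o(\tau)]|\le4bMt/\ell\le d^{-9}t.$$
By (4.3) and $\gamma\ge d^{-16}$,
$$|[y']|^2\le(1-\gamma)^2(1+d^{-16})\,t^2/d^2\le t^2/d^2.$$
This bounds the first entry of (4.1) for $[Su]$ by $t$.

The entry with indices $k$ and $j=a_k$ equals
$$\big|[\alpha_k+y'_{a_k}]\big|=\big|[\max\{g_k,y'_{a_k}\}]\big|\le t.$$
Since $|[\alpha_k]|\le(1+1/d)t$, an entry with $j\ne a_k$ is at most
$$\big(\tfrac1{10}+\tfrac12\big)(1+1/d)\,t+t/d\le t.$$
Thus $S$ is nonexpansive. Also $|y'|\le\ell$ and $0\le\alpha_k\le(2M+1)\ell$, which give $\|Su\|\le d\ell=R$.

*Proof of* (II). Let $\bar o$ be the orthogonal projection of $o^M$ onto $Y$, so that $|\bar o_i|\le1$ for all $i$. Define $u^*$ by
$$y^*=-(1-\gamma)\bar o,\qquad z_k^*=\big(2(M+1-k)\ell-y^*_{a_k}\big)\xi_{a_k}.$$
Then $w_k(u^*)=2(M+1-k)\ell$.

Suppose $\|u-u^*\|\le\kappa$. Then $|y|\le d$ and $w_k\ge2(M+1-k)\ell-\kappa$ for all $k$. Therefore $r_k\ge\ell$, $\tau=M$, and (4.4) gives $g_k=2(M+1-k)\ell$.

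The vector $y+\bar o=y-y^*+\gamma\bar o$ lies in $Y$, and its coordinates are at least $-2\kappa\ge-h/b$. It differs from $y+o^M$ by a multiple of $\mathbf 1$. Hence $P(y+o^M)=y+\bar o+(h/b)\mathbf 1$, and $F_{o^M}(y)=-\bar o$. Thus $y'=y^*$ and $Su=u^*$.

*Proof of* (III). If $|y|\ge\ell/8$, the middle entry of (4.4) gives, for every $l$,
$$g_l\le2M\ell-d(\ell/8-d)\le-\ell\le y'_{a_l}.$$
So all $\alpha_l$ vanish.

Suppose $|y|<\ell/8$. Then $y'=(1-\gamma)F_{o(\tau)}(y)$ and $|y'|\le\ell/4$. The last entry of (4.4) shows that
$$\text{if }r_i<\ell/2\text{ for some }i<l,\text{ then }g_l<\tfrac\ell2+\tfrac\ell8-\ell<y'_{a_l},\text{ so }\alpha_l=0.\tag{4.6}$$
Since $r_k\le0$, this settles all $l>k$. If $\tau<k$, then by (4.5) some $i<k$ has $r_i<\ell/2$, and (4.6) settles $l=k$ too.

In the remaining case $\tau=k$, and $a_k$ is not active. Then
$$y'_{a_k}=(1-\gamma)(y_{a_k}+h/b)\ge y_{a_k}+2\kappa-\gamma\ell=y_{a_k}+\kappa\ge w_k+\kappa\ge g_k,$$
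so again $\alpha_k=0$. The last assertion of (III) follows from the definitions of $y'$ and of $\alpha_l$ for $l<k$. $\square$

The next lemma shows that an evaluation makes few new indices active.

**LEMMA 4.3.** *Fix $o^0,\dots,o^{k-1}$, and let $o^k$ be uniform on $[0,1]^b$. Let $n\le d$. Suppose that pairs $(y^t,\tau_t)\in Y\times[0,k]$, $t=1,\dots,n$, are chosen by a deterministic rule from the earlier answers $P(y^{t'}+o(\tau_{t'}))$, $t'<t$. Then, with probability at least $1-1/d$, at most $2n$ distinct indices are active in the steps with $\tau_t=k$.*

*Proof.* Write $x^t=y^t+o(\tau_t)$ and $J_t=\{i:i\le b(\tau_t-k+1)\}$. For $i\in J_t$ we have $x_i^t=y_i^t+o_i^k$. At most one further coordinate of $x^t$ depends on $o^k$, namely the one that the path is in the course of changing.

Consider a modified run that maintains a set $I$ of indices, initially empty. At step $t$, do the following.

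1. Add to $I$ the coordinate that is in the course of being changed, if there is one.
2. If $J_t\setminus I$ is nonempty, add to $I$ the least index $i_t$ that maximizes $x_i^t$ over $J_t\setminus I$. Call the resulting set $I_t$.
3. Answer with the projection onto the simplex computed from the coordinates outside $J_t\setminus I_t$, with zeros in the omitted coordinates.

Say that $i$ *spoils* step $t$ if $i\in J_t\setminus I_t$ and $x_i^t\ge x_{i_t}^t-h$. If no index spoils step $t$, the omitted coordinates lie below the level $\mu$ of the reduced vector. They are then inactive at $x^t$, and the answer equals $Px^t$. So if no step is spoiled, the modified run is the true run. In that case the indices active at steps with $\tau_t=k$ lie in $I_n$, and $\#I_n\le2n$.

Fix $i$ and $t$. If $i\notin I_t$, replacing $o_i^k$ by $0$ does not change the modified run through step $t$. Indeed, $i$ is still not selected, and $o_i^k$ enters no answer. The run with $o_i^k$ replaced by $0$ is independent of $o_i^k$. For $i$ to spoil step $t$, we need $o_i^k\in[\zeta-h,\zeta]$, where $\zeta=x_{i_t}^t-y_i^t$ is computed from that run. This has probability at most $h$. Summing over $i$ and $t$ gives $nbh\le1/d$. $\square$

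**Nesting the scales.** Put $\theta=d^{-17}$ and $\omega=d^{-35}$. Take $E$ mappings $S_1,\dots,S_E$ as above, each with its own data. Let $u_e^*$ be the point given by Lemma 4.2(II) for $S_e$. Define
$$U_eu=(1-\theta)\,\psi\Big(1-\theta\,\frac{\|u\|-2R}{2R}\Big)S_eu,\qquad c_e=(1-\theta)u_e^*.$$
By Lemma 4.2(I), $U_e$ has Lipschitz constant at most $(1-\theta)(1+\theta/2)\le1-d^{-18}$. It is bounded by $R$ and vanishes for $\|u\|>d^{30}$. Since $\|c_e-u_e^*\|\le\theta R\le\kappa/2$, it equals $c_e$ on the ball $\|u-c_e\|\le\kappa/2$.

Put $V_{E+1}=0$ and
$$V_eu=U_eu+\omega V_{e+1}\big((u-c_e)/\omega\big),\qquad V=V_1.\tag{4.7}$$
For $u\in X$ define $u^{(1)}=u$ and $u^{(e+1)}=(u^{(e)}-c_e)/\omega$. We say that $u$ *exposes level $(e,k)$* if $u^{(e)}$ exposes level $k$ of $S_e$.

**LEMMA 4.4.** *The mapping $V$ is $(1-d^{-18})$-Lipschitz and bounded by $2R$. Moreover:*

(I) *if $\|u-Vu\|\le2R\omega^E$, then $u$ exposes every level;*

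(II) *if $u$ does not expose level $(e,k)$, then $Vu=\sum_{j\le e}\omega^{j-1}U_ju^{(j)}$.*

*Proof.* We show by downward induction that $V_e$ is $(1-d^{-18})$-Lipschitz, is bounded by $2R$, and vanishes for $\|u\|>d^{30}$. By the induction hypothesis, the second term of (4.7) vanishes when $\|u-c_e\|>\kappa/4$, because $\omega d^{30}\le\kappa/4$. The first term is constant when $\|u-c_e\|<\kappa/2$. Thus near every point one of the two terms is constant. So $V_e$ is locally, and hence globally, $(1-d^{-18})$-Lipschitz. The other two properties are immediate.

The fixed point $v_e$ of $V_e$ is given by $v_{E+1}=0$ and $v_e=c_e+\omega v_{e+1}$, because $2R\omega\le\kappa/4$. Under the hypothesis of (I),
$$\|u-v_1\|\le d^{18}\|u-Vu\|\le2d^{30}\omega^E\le\tfrac\kappa4\,\omega^{E-1}.$$
Therefore $\|u^{(e)}-v_e\|\le\kappa/4$ for all $e\le E$. Together with $\|v_e-c_e\|\le\kappa/4$ and $\|c_e-u_e^*\|\le\kappa/2$, this gives $\|u^{(e)}-u_e^*\|\le\kappa$. Now Lemma 4.2(II) proves (I).

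Under the hypothesis of (II), Lemma 4.2(II) gives $\|u^{(e)}-u_e^*\|>\kappa$. Hence $\|u^{(e)}-c_e\|>\kappa/2$ and $V_{e+1}u^{(e+1)}=0$. Expanding (4.7) proves (II). $\square$

*Proof of Theorem 4.1.* Let $E=\lfloor\log(1/\varepsilon)/(35\log d)\rfloor\ge1$, so that $\varepsilon\le\omega^E$. Choose all letters $a_k$ and vectors $o^k$, at all $E$ scales, independently and uniformly. The mapping $u\mapsto V(2Ru)/(2R)$ belongs to the class in the theorem. By Lemma 4.4(I), a successful method yields one that, using evaluations of $V$, returns a point exposing every level.

Suppose that it uses $Q$ evaluations. By averaging, we may fix its random bits so that it succeeds with probability at least $2/3$ over the data. Treat its output as one more query, repeated indefinitely, and denote the queries by $u_1,u_2,\dots$.

*Division into phases.* Number the levels $(e,k)$ lexicographically by $m=1,\dots,EM$. Put $n=\lfloor b/50\rfloor$ and $\sigma_0=1$. Let $\sigma_m$ be the smaller of $\sigma_{m-1}+n$ and the first $t\ge\sigma_{m-1}$ for which $u_t$ exposes level $m$. Call phase $m$ *short* if $\sigma_m<\sigma_{m-1}+n$.

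No query $u_t$ with $\sigma_{m-1}\le t<\sigma_m$ exposes level $m$. By Lemmas 4.2(III) and 4.4(II), the answer to such a query is determined by the query and the data of levels $1,\dots,m$. By induction, $\sigma_m$ and $u_1,\dots,u_{\sigma_m}$ depend only on those data.

*A phase is rarely short.* Let $m$ correspond to $(e,k)$, and condition on the data of all earlier levels. This fixes the run up to the choice of $u_{\sigma_{m-1}}$, and it fixes the change of variables $u\mapsto u^{(e)}$. The data $(a_k,o^k)$ of level $m$ remain uniform.

Continue with a fictitious run of $n$ queries, beginning with $u_{\sigma_{m-1}}$. Answer each query by the formulas of Lemmas 4.2(III) and 4.4(II), as though it did not expose level $m$. These answers do not involve $a_k$. They involve $o^k$ only through $P(y+o(\tau))$, where $y$ is the first block of $u^{(e)}$ and $\tau\le k$ is computed from the right side of (4.5). Thus Lemma 4.3 applies to this run.

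Let $L$ consist of the following indices:

* those $j$ for which $\rho_j(z_k)>0$ at some fictitious query, where $z_k$ is the corresponding block of $u^{(e)}$;
* those that are active at some fictitious query with $\tau=k$.

The set $L$ is independent of $a_k$. By (4.2) and Lemma 4.3, $\#L\le10n$ with probability at least $1-1/d$.

The true and fictitious queries coincide up to and including the first one that exposes level $m$. Hence the phase can be short only if $a_k\in L$. This has probability at most
$$10n/b+1/d\le1/4.$$

*Conclusion.* By Markov's inequality, with probability at least $1/2$ at most half of the phases are short. In that event $\sigma_{EM}\ge1+nEM/2$. A query that exposes every level lies in none of the intervals $[\sigma_{m-1},\sigma_m)$, so its index is at least $\sigma_{EM}$. Since $2/3+1/2>1$, we obtain $Q+1\ge1+nEM/2$.

Finally, $n$ is of order $d$, $M$ is of order $d/\log d$, and $E\ge\log(1/\varepsilon)/(70\log d)$. The asserted bound follows. $\square$

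**COROLLARY 4.5.** *There are absolute constants $c,C>0$ such that the following holds for every large $d$. There exist a compact convex $D\subset\mathbb R^d$ with $\Delta\le2\sqrt d$, a kernel $\eta$ satisfying (A1) with $\delta=d^{18}$, and sets $C(u)$, for which the class of problems (1.1) with $\varphi=0$ that satisfy (A3) and (A4) with $\nu=d^{-19}/16$ has this property. For $0<\varepsilon\le d^{-76}$, the least number $Q$ of evaluations with which a method succeeds in finding $\varepsilon$-solutions satisfies*
$$c\,\frac{d^2\log(1/\varepsilon)}{\log^2d}\le Q\le C\,d^2\log(1/\varepsilon).$$
*The lower bound holds even if $G$ is also $\eta$-strongly monotone with constant $\beta=d^{-19}/4$.*

*Proof.* Let $D$ be the unit ball of $X$, in coordinates satisfying (2.4). Let $\eta$ be given by Lemma 2.6 with $\theta=d^{-18}$, and let $C(u)=u-D$. The upper bound is Theorem 3.2.

For the lower bound, take $T=I$, $N(p,q)=p-q$ and $w^*=0$. Let $A$ be the restriction to $D$ of a mapping from Theorem 4.1. By Lemma 2.6 and case (c) of (A4), the problem belongs to the class and is $\eta$-strongly monotone with the stated constant. The fixed point $u^*$ of $A$ solves it. By (3.1), every $\varepsilon$-solution $u$ satisfies
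$$\|u-Au\|\le2|u-u^*|\le8d^{37}\varepsilon\le\varepsilon^{1/2}.$$
Theorem 4.1, applied with accuracy $\varepsilon^{1/2}\le d^{-35}$, completes the proof. $\square$

For background on the Euclidean fixed point problem with which these bounds are compared, see [15].
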